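# On the persistence of slow convergence in the relaxation algorithms for the linear semi-infinite feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider relaxation algorithms for a consistent, possibly infinite, linear inequality system in $\mathbb R^n$, where each step uses a constraint whose normalized violation is at least $1/M$ times the largest one. Let $\gamma(x)$ be the largest violation at $x$ divided by the distance from $x$ to the solution set. We prove that, if the relaxation parameters do not exceed some $\Lambda<2$ and $\eta:=C^n\gamma(x^0)\le1$, then after $r$ steps this distance is still at least $e^{-\eta^2r}/16$ times its initial value, for every $r$. The constant $C$ depends only on $\Lambda$ and $M$. Hence an infinite run with parameters in a compact subinterval of $(0,2)$ converges geometrically if and only if $\gamma$ is bounded away from zero along it. For independent, identically distributed parameters in $(0,2]$ that are not almost surely equal to $2$, a bound of the same form holds with high probability for a time exponential in $1/\eta$. The exponential dependence on $n$ is necessary, even for $M=1$ and any fixed parameter in $[1,2)$.

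**Keywords:** Linear semi-infinite systems, feasibility problem, relaxation method, random step size, lower bounds.

## 1 Introduction

We study the speed of relaxation algorithms for the problem

$$(LFP)\quad\text{Find } x\in\mathbb R^n \text{ such that } a(t)^\top x\ge b(t),\ \forall t\in T,$$

where $T$ is an arbitrary index set and $a(t)\ne0_n$ for all $t$. The solution set $F$ is assumed to be nonempty. The algorithms are insensitive to the scaling of the constraints, so we take $\|a(t)\|=1$. Let

$$\mu(x):=\sup_{t\in T}\big(b(t)-a(t)^\top x\big),\qquad \gamma(x):=\frac{\mu(x)}{d(x,F)}\in(0,1]\quad\text{for }x\notin F .$$

Given $M\ge1$ and $x^r\notin F$, a relaxation step selects $t_r\in T$ and $\lambda_r\in(0,2]$ and computes

$$x^{r+1}:=x^r+\lambda_r\varepsilon_r\,a(t_r),\qquad\text{where}\quad \varepsilon_r:=b(t_r)-a(t_r)^\top x^r\ge\frac{\mu(x^r)}{M}. \tag{1}$$

For finite systems the method is due to Agmon [1] and to Motzkin and Schoenberg [13]. Semi-infinite versions were analyzed in [11], [10] and [9]. Scheme (1) is the iteration of the algorithm ERA of Ferrer, Goberna, González-Gutiérrez and Todorov [6], who compared a fixed parameter (FISRA) with parameters drawn uniformly from an interval $[\nu,2]$ (RASRA). A general convergence theory for random parameters can be found in [5].

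For $\dim F=n$ and $\lambda_r\in[\nu,\Lambda]\subset(0,2)$, the proof of [6, Theorem 11] gives geometric convergence with ratio

$$\Big(1-\frac{\zeta\gamma_*^2}{M^2}\Big)^{1/2},\qquad \gamma_*:=\inf_r\gamma(x^r),\quad \zeta:=\min\{\nu(2-\nu),\Lambda(2-\Lambda)\}. \tag{2}$$

Remark 12 of [6] raises the question of the smallest valid ratio. The same paper suggests that suitable random parameters, for instance concentrated around $1.2$, could outperform the fixed ones.

Estimate (2) seems to leave much room for improvement, because it charges every step with the worst value of $\gamma$ met during the whole run. The known negative results do not exclude such an improvement. The lower bounds of Goffin [7, 8] and Telgen [16] concern specially chosen systems. Theorems on the necessity of error bounds, such as those of Luke, Teboulle and Thao [12], assume a common linear rate for all starting points in a neighborhood. Neither kind of result prevents a run from visiting a point where $\gamma$ is tiny and converging fast afterwards. For gradient flows of homogeneous convex functions, such a recovery is ruled out by the monotonicity of a Rayleigh quotient [4]. For scheme (1), however, $\gamma(x^r)$ is not monotone, and in infinite dimension a run can recover completely (Remark 10).

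We show that in $\mathbb R^n$ the recovery is limited. If $\lambda_r\le\Lambda<2$ and $\eta:=C^n\gamma(x^0)\le1$, where $C$ depends only on $\Lambda$ and $M$, then the run never reaches $F$ and

$$d(x^r,F)\ \ge\ \tfrac1{16}\,e^{-\eta^2r}\,d(x^0,F) \tag{3}$$

for all $r$. This holds for every consistent system and every way of choosing the parameters, even with full knowledge of the data. Any iterate can play the role of $x^0$, so one sufficiently bad iterate limits the speed of the whole remaining run. In particular, when $n$ is fixed and $\gamma_*$ is small, the order $\gamma_*^2$ in (2) is exact for each individual run. To our knowledge these facts are new for finite systems as well.

Section 2 fixes the notation and proves two lemmas. Section 3 establishes (3), together with a version that covers RASRA. Section 4 derives the converse of the geometric convergence theorem and bounds the advantage that one choice of parameters can have over another. Section 5 constructs systems showing that the factor $C^n$ cannot be replaced by a subexponential one. Section 6 contains the conclusions.

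## 2 Preliminaries

A *run* is a sequence generated by (1) from some $x^0\notin F$, which ends only if it reaches $F$. An execution of ERA with a positive tolerance is an initial segment of a run. We write $\mu_k:=\mu(x^k)$ and $d_k:=d(x^k,F)$, so that $0<\varepsilon_k\le\mu_k\le d_k$ whenever $x^k\notin F$. The length of step $k$ and the length of the path from $x^j$ to $x^l$ are

$$h_k:=\lambda_k\varepsilon_k,\qquad \ell(j,l):=\sum_{k=j}^{l-1}h_k .$$

The first part of the next lemma is the classical Fejér inequality. The second part uses an iterate as a comparison point, a device familiar from the analysis of subgradient methods [15].

**Lemma 1** *Let $z\in F$ and $\rho_k:=\|x^k-z\|$. Then*

$$\rho_k^2-\rho_{k+1}^2\ \ge\ (2-\lambda_k)h_k\varepsilon_k, \tag{4}$$

*so that $\{\rho_k\}$ and $\{d_k\}$ are nonincreasing. Moreover, for all $i$ and all $j\le l$,*

$$(x^i-z)^\top(x^j-x^l)\ \le\ \mu_i\,\ell(j,l)+\tfrac12\rho_j^2 . \tag{5}$$

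**Proof.** Let $s_k:=a(t_k)^\top z-b(t_k)\ge0$. Since $a(t_k)^\top(x^k-z)=-\varepsilon_k-s_k$, we have

$$\rho_k^2-\rho_{k+1}^2=(2-\lambda_k)h_k\varepsilon_k+2h_ks_k .$$

This gives (4) and $\sum_{k=j}^{l-1}h_ks_k\le\rho_j^2/2$. The definition of $\mu_i$ gives $-a(t_k)^\top(x^i-z)\le\mu_i+s_k$. Multiplying by $h_k$ and adding over $j\le k<l$, we obtain (5). ■

The second lemma reduces to Rankin's bound [14] when $S=0$. Its proof uses standard tools from the theory of spherical codes (see [2] and [3]).

**Lemma 2** *Let $e_1,\dots,e_N\in\mathbb R^n$ be unit vectors such that $\sum_{q>p}\max\{e_p^\top e_q,0\}\le S$ for every $p$. Then $N\le(2+4S)n$.*

**Proof.** The positive entries of the Gram matrix $G$ add up to at most $N(1+2S)$. The sum of all its entries is $\|\sum_pe_p\|^2\ge0$. Therefore

$$\sum_{p,q} G_{pq}^2\le\sum_{p,q}|G_{pq}|\le2N(1+2S).$$

Since $G$ has at most $n$ nonzero eigenvalues, the Cauchy–Schwarz inequality gives $N^2=(\operatorname{tr}G)^2\le n\sum_{p,q} G_{pq}^2$, and the claim follows. ■

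## 3 Persistence of slow convergence

Bounded parameters and random parameters will be treated through a common property. Given $K\ge1$ and $\omega\ge0$, we call an initial segment $x^0,\dots,x^R$ of a run *$(K,\omega)$-damped* if

$$\ell(j,l)\ \le\ K\sum_{k=j}^{l-1}(2-\lambda_k)h_k+\omega\,d_j,\qquad 0\le j\le l\le R. \tag{6}$$

We define

$$B:=\lceil32KM\rceil,\qquad C:=B^{8B+1},\qquad \eta:=C^n\gamma(x^0). \tag{7}$$

In Lemmas 3 and 4 we assume that $\eta\le1$ and that $x^0,\dots,x^R$ is $(K,\omega)$-damped with $\omega=2/\eta$. We fix any $z\in F$ and put

$$\rho_k:=\|x^k-z\|,\qquad m_k:=\mu_k/\rho_k\quad(k<R),\qquad \Gamma:=\eta/B .$$

Since $\rho_0\ge d_0$ and $B\ge32$, we have

$$B^{8Bn}m_0\le\Gamma,\qquad (\omega+2)\,\Gamma\le\tfrac18 . \tag{8}$$

An index $k<R$ is called *slow* if $m_k\le\Gamma$.

**Lemma 3** *Let $0\le j<l\le R$. Then*

$$\ell(j,l)\ \le\ \frac B{16}\sum_{k=j}^{l-1}\frac{\rho_k-\rho_{k+1}}{m_k}+\omega\rho_j . \tag{9}$$

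*If $j$ is slow and $\rho_l\le\rho_j/4$, then*

$$\ell(j,l)\ \ge\ \frac{\rho_j}{4m_j}\qquad\text{and}\qquad l-j\ \ge\ \frac{16}{\eta^2}. \tag{10}$$

**Proof.** By (4) and $\varepsilon_k\ge m_k\rho_k/M$,

$$(2-\lambda_k)h_k\le\frac{2\rho_k(\rho_k-\rho_{k+1})}{\varepsilon_k}\le\frac{2M(\rho_k-\rho_{k+1})}{m_k}.$$

Now (9) follows from (6), because $2KM\le B/16$ and $d_j\le\rho_j$.

Taking $i=j$ in (5) gives $\rho_j^2-\rho_j\rho_l\le\mu_j\ell(j,l)+\rho_j^2/2$. When $\rho_l\le\rho_j/4$, this yields the first inequality in (10).

Since $\lambda_k(2-\lambda_k)\le1$, the Cauchy–Schwarz inequality and (4) give

$$\sum_{k=j}^{l-1}(2-\lambda_k)h_k\le\sqrt{l-j}\,\Big(\sum_{k=j}^{l-1}\lambda_k(2-\lambda_k)\varepsilon_k^2\Big)^{1/2}\le\sqrt{l-j}\;\rho_j .$$

Combining this with (6) and the first inequality in (10), we get $1/(4\Gamma)\le K\sqrt{l-j}+\omega$. By (8), $\omega\le1/(8\Gamma)$. Hence $\sqrt{l-j}\ge B/(8K\eta)\ge4/\eta$. ■

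So each slow index delays the run once. The main point is that slow indices recur at every scale. If they did not, the quotients $m_k$ would climb through many levels, and the iterates at which successive levels are left for good would point in too many nearly non-acute directions.

**Lemma 4** *For every $J\in\{1,\dots,R\}$ there is a slow index $k<J$ with $\rho_k<4\rho_J$.*

**Proof.** Suppose, on the contrary, that

$$\rho_J\le\rho_k/4\quad\text{for every slow } k<J. \tag{11}$$

Call $i<J$ a *record* if $m_i\le m_k$ for all $k$ with $i\le k<J$. We first show that for every record $i$ with $Bm_i\le\Gamma$ there is a record $j>i$ such that

$$Bm_i\le m_j\le B^2m_i,\qquad \rho_j\le(1-1/B)\rho_i . \tag{12}$$

Let $i'\ge i$ be the last index below $J$ with $m_{i'}\le Bm_i$. It is slow, so (10) and (11) give $\ell(i',J)\ge\rho_{i'}/(4m_{i'})$. By (8), this exceeds $2\rho_{i'}\ge h_{i'}$, and therefore $i'+1<J$. Let $j$ minimize $m_k$ over $i'<k<J$. Then $j$ is a record and $m_j>Bm_i$. Using (9) and (8),

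$$\frac{\rho_{i'}}{4m_{i'}}\le h_{i'}+\ell(i'+1,J)\le\rho_{i'}\Big(2+\frac B{16m_j}+\omega\Big)\le\rho_{i'}\Big(\frac B{16m_j}+\frac1{8m_{i'}}\Big).$$

Thus $m_j\le Bm_{i'}/2\le B^2m_i$.

Next, $i$ is slow and both $i$ and $j$ are records. So (9), (10) and (11) give

$$\frac{\rho_i}{4m_i}\le\ell(i,J)\le\frac B{16}\Big(\frac{\rho_i-\rho_j}{m_i}+\frac{\rho_j}{m_j}\Big)+\omega\rho_i .$$

Multiplying by $m_i/\rho_i$, we obtain $\frac14\le\frac B{16}(1-\rho_j/\rho_i)+\frac1{16}+\frac18$. This completes the proof of (12).

Let $N:=4Bn$, and let $i_1$ minimize $m_k$ over $0\le k<J$. Then $i_1$ is a record and $m_{i_1}\le m_0$. As $B^{2N}m_0\le\Gamma$ by (8), we can apply (12) repeatedly. We get slow records $i_1<\dots<i_N$ such that each consecutive pair satisfies (12).

Put $e_p:=(x^{i_p}-z)/\rho_{i_p}$. Let $p<q$, $i=i_p$ and $j=i_q$. Since $j$ is a slow record, (9) and (8) give

$$\ell(j,J)\le\Big(\frac B{16}+\frac18\Big)\frac{\rho_j}{m_j}\le\frac{B\rho_j}{8m_j}.$$

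Writing $x^j-z=(x^j-x^J)+(x^J-z)$ and applying (5), we find

$$e_p^\top e_q\le\frac{Bm_i}{8m_j}+\frac{\rho_j}{2\rho_i}+\frac{\rho_J}{\rho_j}\le\frac B8B^{-(q-p)}+\frac12\Big(1-\frac1B\Big)^{q-p}+\frac14\Big(1-\frac1B\Big)^{N-q}.$$

The last term comes from (11) with $k=i_N$. For fixed $p$, the sum of these positive bounds over $q>p$ is at most

$$\frac B{8(B-1)}+\frac{B-1}2+\frac B4\le\frac{3B}4 .$$

Lemma 2 yields $N\le(2+3B)n<4Bn$, a contradiction. ■

**Proposition 5** *If $\eta\le1$ and $x^0,\dots,x^R$ is $(K,2/\eta)$-damped, then (3) holds for all $r\le R$. In particular, $x^R\notin F$.*

**Proof.** Shorter initial segments are also damped, so it suffices to treat $r=R\ge1$. Take as $z$ the projection of $x^R$ onto $F$. Then $\rho_R=d_R$ and $\rho_0\ge d_0$.

Suppose that $j<l\le R$ and $\rho_l\le\rho_j/16$. Let $J\le l$ be the first index after $j$ with $\rho_J\le\rho_j/4$. Lemma 4 provides a slow $k<J$ with $\rho_k<4\rho_J\le\rho_j$. Hence $j<k<J$, and the choice of $J$ gives $\rho_k>\rho_j/4\ge4\rho_l$. By (10), $l-j>l-k\ge16/\eta^2$.

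Since $p:=\lceil8/\eta^2\rceil<16/\eta^2$, any $p$ or fewer consecutive steps divide the distance to $z$ by less than $16$. Therefore

$$d_R\ge16^{-\lceil R/p\rceil}\rho_0\ge16^{-1-\eta^2R/8}d_0\ge\tfrac1{16}e^{-\eta^2R}d_0.\qquad■$$

**Theorem 6 (Persistence)** *Let $1\le\Lambda<2$, and define $C$ and $\eta$ by (7) with $K=1/(2-\Lambda)$. If $\eta\le1$, then every run from $x^0$ with parameters in $(0,\Lambda]$ is infinite and satisfies (3) for all $r$.*

**Proof.** As $K(2-\lambda_k)\ge1$ for all $k$, every initial segment satisfies (6) for every $\omega\ge0$. Apply Proposition 5. ■

The parameters of RASRA come arbitrarily close to $2$, so they need a separate argument.

**Theorem 7 (Random parameters)** *Let the $\lambda_r$ have a common distribution on $(0,2]$ that is not concentrated at $2$, each $\lambda_r$ being independent of $(t_0,\lambda_0,\dots,t_{r-1},\lambda_{r-1},t_r)$. Define $C$ and $\eta$ by (7) with $K=3/\mathbb E[\lambda_0(2-\lambda_0)]$. If $\eta\le1$, then for every $R\in\mathbb N$, with probability at least*

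$$1-R\exp\Big(-\frac2{K^2\eta}\Big),$$

*the run does not reach $F$ within $R$ steps and satisfies (3) for all $r\le R$.*

**Proof.** If the run ends, we keep it constant afterwards, with $\varepsilon_k=h_k=0$. Let $Z_k:=\lambda_k-K\lambda_k(2-\lambda_k)$. Then (6) reads $\sum_{k=j}^{l-1}\varepsilon_kZ_k\le\omega d_j$.

We have $K\ge3$, $|Z_k|\le K$ and $\mathbb EZ_k\le-1$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$\mathbb E\,e^{sZ_k}\le1-s+s^2K^2\le1\qquad\text{for }0\le s\le K^{-2}.$$

Fix $j$ and condition on the history up to $x^j$. If $d_j=0$, then (6) is trivial for this $j$. Otherwise $0\le\varepsilon_k\le d_j$ for all $k\ge j$, and $\varepsilon_k$ is determined before $\lambda_k$ is drawn. Hence

$$\exp\Big(\frac1{K^2d_j}\sum_{k=j}^{l-1}\varepsilon_kZ_k\Big),\qquad l\ge j,$$

is a nonnegative supermartingale with initial value $1$. By the maximal inequality, the probability that (6) fails for this $j$ and some $l$ is at most $e^{-\omega/K^2}$.

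Take $\omega=2/\eta$ and add these probabilities over $j<R$. Outside the resulting event, Proposition 5 applies to every initial segment with at most $R$ steps. ■

For the uniform distribution on $[\nu,2]$ used in [6], one has $K=9/((2-\nu)(1+\nu))$.

## 4 Rate of convergence of a single run

In this section the parameters lie in $[\nu,\Lambda]$, with $0<\nu\le\Lambda$ and $1\le\Lambda<2$. The constant $C$ is that of Theorem 6, and $\gamma_*$ and $\zeta$ are defined in (2). Part (i) below is the known estimate, whose short proof we include. Part (ii) is its converse.

**Theorem 8 (Geometric convergence and its converse)** *Every infinite run converges to some $\bar x\in F$, and:*

*(i) $\displaystyle\limsup_r\|x^r-\bar x\|^{1/r}\le(1-\zeta\gamma_*^2/M^2)^{1/2}$.*

*(ii) If $C^n\gamma_*<1$, then $\displaystyle\liminf_r\|x^r-\bar x\|^{1/r}\ge\exp(-C^{2n}\gamma_*^2)$.*

*In particular, the run converges geometrically if and only if $\gamma_*>0$.*

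**Proof.** By (4), the run is bounded and $\sum\varepsilon_r^2<\infty$, so $\mu_r\to0$. Hence it has a cluster point $\bar x\in F$. It converges to $\bar x$ because $\|x^r-\bar x\|$ is nonincreasing.

Applying Lemma 1 with the projection of $x^r$ onto $F$ as $z$, we get $d_r\le\|x^r-\bar x\|\le2d_r$ and

$$d_{r+1}^2\le\big(1-\zeta\gamma(x^r)^2/M^2\big)\,d_r^2 . \tag{13}$$

This proves (i). For (ii), apply Theorem 6 to the run starting at any $x^j$ with $C^n\gamma(x^j)\le1$. It gives $\liminf_rd_r^{1/r}\ge\exp(-C^{2n}\gamma(x^j)^2)$. Now take the supremum over these $j$. ■

We next compare different choices of the parameters on the same system. Let $\Omega\not\subset F$ be a closed ball centered at a point of $F$, and let $\gamma_\Omega:=\inf_{x\in\Omega\setminus F}\gamma(x)$.

This number is positive when $\dim F=n$. Indeed, if $F$ contains the ball with center $z$ and radius $\delta$, then $(\delta x+\mu(x)z)/(\delta+\mu(x))\in F$ for every $x\notin F$, whence $\gamma(x)\ge\delta/\|x-z\|$.

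**Corollary 9** *Assume that $0<2C^n\gamma_\Omega\le1$. For a run from $x^0\in\Omega\setminus F$ and $0<\tau<d_0$, let $r(\tau)$ be the first $r$ with $d_r\le\tau$. Then*

$$r(\tau)\le1+\frac{2M^2}{\zeta\gamma_\Omega^2}\ln\frac{d_0}\tau .$$

*If $\gamma(x^0)\le2\gamma_\Omega$, then also*

$$r(\tau)\ge\frac1{4C^{2n}\gamma_\Omega^2}\ln\frac{d_0}{16\tau}.$$

**Proof.** The run stays in $\Omega$ by Lemma 1, so (13) gives the first bound. The second follows from Theorem 6, since $\eta\le2C^n\gamma_\Omega\le1$. ■

Thus, on each such system, the same starting points are hard for all fixed, random and adaptive choices in $[\nu,\Lambda]$. Measure each implementation by its number of iterations from its worst starting point in $\Omega$. As $\tau\to0$, none of them beats another by a factor larger than $8M^2C^{2n}/\zeta$, however ill-conditioned the system is.

**Remark 10** *The hypothesis $\Lambda<2$ cannot be dropped from Theorem 6. With $M=1$ and $\lambda_r\equiv2$, every run on a finite system with $\dim F=n$ terminates [13].*

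*Finite dimension is also essential, even for the last sentence of Theorem 8. In $\ell^2$, take the constraints $x_i\ge0$, $i\in\mathbb N$, with $M=1$ and $\lambda_r\equiv1$. Let $x^0$ consist of consecutive blocks, the $p$-th of which has $p$ coordinates equal to $-2^{-p^3}$. The run sets the coordinates to zero one at a time. At the beginning of block $p$ we have $\gamma(x^r)\le p^{-1/2}$, so $\gamma_*=0$. Within that block, $r\le p^2$ and $\|x^r\|\le2\sqrt p\,2^{-p^3}$, so $\|x^r\|^{1/r}\to0$.*

## 5 The dependence on the dimension

We now construct runs that gain a constant factor in speed for every three additional variables. They use a fixed parameter and a most violated constraint at every step. The systems are finite, and can be indexed by an infinite set by repeating constraints.

Each constraint is written as $f(x)\le0$, where $f$ is a linear form with unit gradient. A *step on $f$* is then $x\mapsto x-\lambda f(x)\nabla f$. The following recursion describes the zigzag between two nearly opposite constraints.

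**Lemma 11** *Let $1\le\lambda<2$, $0<\vartheta\le(2-\lambda)/6$ and $W:=4/(2-\lambda)$. Define $(p_0,q_0):=(1,0)$ and*

$$p_{i+1}:=p_i-\lambda\vartheta^2(p_i+q_i),\qquad q_{i+1}:=\lambda(1-\vartheta^2)(p_i+q_i)-q_i .$$

*Then $0<p_i\le q_i\le Wp_i$ and $p_i\le(1-\vartheta^2)p_{i-1}$ for all $i\ge1$.*

**Proof.** Assume that $p_i>0$ and $0\le q_i\le Wp_i$, which is true for $i=0$. Since $\vartheta\le1/(1+W)$ and $W\ge4$,

$$0<(1-2/W)p_i\le p_{i+1}\le(1-\vartheta^2)p_i .$$

Moreover, $q_{i+1}-p_{i+1}=(\lambda-1)(p_i+q_i)\ge0$. Finally,

$$q_{i+1}\le\lambda p_i+(\lambda-1)q_i\le(W-4+\lambda)p_i\le(W-2)p_i\le Wp_{i+1}.\qquad■$$

**Theorem 12 (Exponential recovery)** *Let $1\le\lambda<2$ and $N\ge1$. In each of the following cases there exist a finite system in $\mathbb R^n$ with $\dim F=n$ and a run with $M=1$ and $\lambda_r\equiv\lambda$ having the stated properties.*

*(i) For $n=3N+2$ and any $0<\theta\le(2-\lambda)/6$: the run is infinite, $\gamma(x^0)\le(3/4)^N\theta$, and $\limsup_rd_r^{1/r}\le1-\theta^2$.*

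*(ii) For $n=3N+P$, where $P:=\lceil36/(2-\lambda)^2\rceil$: the run is finite and $\gamma(x^0)\le(3/4)^N$.*

**Proof.** (i) *The constraints.* Take unit vectors $e_0,\dots,e_N\in\mathbb R^{N+1}$ with $e_j^\top e_l=(7/10)^{|j-l|}$. They are obtained by letting $e_{j+1}$ be $\frac7{10}e_j$ plus a vector of suitable length orthogonal to $e_0,\dots,e_j$. Put

$$\theta_j:=(3/4)^{N-j}\theta,\qquad c_j:=\sqrt{1-\theta_j^2},\qquad \sigma_j(y):=\theta_j\,e_j^\top y .$$

The unknown is $x=(y,u,v)\in\mathbb R^{N+1}\times\mathbb R^{N+1}\times\mathbb R^N$, and the constraints are

$$f_j^\pm(x):=\sigma_j(y)\pm c_ju_j\le0\quad(0\le j\le N),\qquad g_j(x):=\alpha_ju_j+\beta_jv_j\le0\quad(0\le j<N).$$

The numbers $\alpha_j$ and $\beta_j>0$, with $\alpha_j^2+\beta_j^2=1$, are chosen below. All the inequalities are strict at $y=-e_0$, $u=0$, $v=(-1,\dots,-1)$, so $\dim F=n$.

Stage $j$ of the run will be a zigzag on the pair $f_j^\pm$. For $j<N$ it is followed by one step on $g_j$, which resets $u_j$ to zero. When discussing stage $j$, we let $(p_i,q_i)$ be the sequence of Lemma 11 for $\vartheta=\theta_j$.

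Suppose that $\sigma_j(y)=S>0$ and $u_j=0$, and make steps on $f_j^+,f_j^-,f_j^+,\dots$ in turn. These steps change only $y$ and $u_j$, and they move $y$ along $-e_j$. By induction, after $i$ steps,

$$\sigma_j(y)=Sp_i,\qquad c_ju_j=(-1)^iSq_i,\qquad \max\{f_j^+,f_j^-\}=S(p_i+q_i), \tag{14}$$

and the maximum is attained by the next form in turn.

*The choice of the data.* Let $U_j$ be the open cone of those $y$ for which

- $0<\sigma_l(y)<\sigma_j(y)$ for all $l\ne j$, and
- $\sigma_j(y)<2\sigma_{j-1}(y)$, if $j\ge1$.

The quotient $\sigma_l(e_j)/\sigma_j(e_j)$ equals $(14/15)^{l-j}$ for $l>j$ and $(21/40)^{j-l}$ for $l<j$. Hence $e_j\in U_j$.

We define points $Y_j\in U_j$ backwards, starting from $Y_N:=e_N$ and $S_N:=\theta$. Given $Y_{j+1}\in U_{j+1}$ and an integer $k\ge1$, put

$$S_j:=\frac{\sigma_j(Y_{j+1})}{p_k},\qquad Y_j:=Y_{j+1}+\frac{S_j(1-p_k)}{\theta_j}\,e_j .$$

Then $\sigma_j(Y_j)=S_j$, and $k$ steps of the zigzag take $Y_j$ to $Y_{j+1}$. As $k\to\infty$, the positive numbers $p_k$ and $q_k$ tend to $0$, and $Y_j/\|Y_j\|\to e_j$. We can therefore fix $k=k_j$ such that

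$$Y_j\in U_j,\qquad p_k+q_k\le1,\qquad q_k\le q_i\ \text{ for }1\le i\le k. \tag{15}$$

With this $k$, let

$$E_j:=S_j(p_k+q_k),\qquad \bar u_j:=\frac{(-1)^kS_jq_k}{c_j},\qquad \alpha_j:=\frac{\bar u_j}{\lambda E_j}.$$

The inequality $q_{k+1}>0$ means that $q_k<\lambda c_j^2(p_k+q_k)$, that is, $|\alpha_j|<c_j$. Put $\beta_j:=(1-\alpha_j^2)^{1/2}$ and define $v_j^0$ by

$$\alpha_j\bar u_j+\beta_jv_j^0=E_j .$$

Since $\alpha_j\bar u_j\ge0$, we have $\beta_jv_j^0\le E_j$. Moreover, $S_{j+1}<2\sigma_j(Y_{j+1})=2S_jp_k\le E_j\le S_j$, so

$$S_0\ge E_0>S_1\ge E_1>\dots>S_N . \tag{16}$$

The starting point is $x^0:=(Y_0,0,v^0)$.

*Each step uses a most violated constraint.* We show by induction that stage $j$ begins at a point where

$$y=Y_j,\qquad u=0,\qquad g_l\le0\ \ (l<j),\qquad v_l=v_l^0\ \ (l\ge j). \tag{17}$$

This holds for $j=0$. Assume (17) for some $j<N$, and consider the point reached after $i$ zigzag steps, where $0\le i\le k=k_j$. Let $V_i:=S_j(p_i+q_i)$ be the larger value of the pair $f_j^\pm$ there. By (15) and the monotonicity of $p_i$, we have $V_i\ge E_j$. We check that no other form exceeds $V_i$.

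(a) For $l\ne j$ we have $f_l^\pm=\sigma_l(y)$. If $i=0$, this is less than $S_j=V_0$, since $Y_j\in U_j$. The inequality $\sigma_l\le2\sigma_j$ holds at $Y_j\in U_j$ and at $Y_{j+1}\in U_{j+1}$, hence on the segment between them. So for $i\ge1$ we get $\sigma_l(y)\le2S_jp_i\le V_i$.

(b) For $l<j$ we have $g_l\le0$. For $l>j$, (16) gives $g_l=\beta_lv_l^0\le E_l\le E_j\le V_i$.

(c) If $i=0$, then $g_j=\beta_jv_j^0\le E_j\le V_0$. If $i\ge1$, then $|u_j|\ge|\bar u_j|$ by (14) and (15), and

$$g_j\le E_j+|\alpha_j|\big(|u_j|-|\bar u_j|\big)\le E_j+c_j\big(|u_j|-|\bar u_j|\big)=S_j(p_k+q_i)\le V_i .$$

Thus the $k$ zigzag steps satisfy (1) with $M=1$. After them, $g_j=E_j=V_k$, so $g_j$ is also a most violated constraint, and we make the next step on it. This step leaves $y=Y_{j+1}$ unchanged. It changes $u_j$ to $\bar u_j-\lambda E_j\alpha_j=0$ and $g_j$ to $(1-\lambda)E_j\le0$. Hence (17) holds for $j+1$.

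In stage $N$ we have $y=p_ie_N\in U_N$ and $g_l\le0$ for all $l$, so the zigzag on $f_N^\pm$ continues forever with $M=1$. By Lemma 11, it converges to a feasible point $(0,0,v)$ with error $O((1-\theta^2)^i)$.

Finally, $\mu(x^0)=S_0=\theta_0e_0^\top Y_0$. Adding the constraints $f_0^\pm\le0$ shows that $e_0^\top y\le0$ on $F$, so $d_0\ge e_0^\top Y_0$. Therefore $\gamma(x^0)\le\theta_0=(3/4)^N\theta$.

(ii) Use the same construction with $\theta=P^{-1/2}\le(2-\lambda)/6$, but let the variable $u_N$ range over $\mathbb R^{P-1}$. The variables $(y,u_N)\in\mathbb Re_N\times\mathbb R^{P-1}$ form a subspace of dimension $P$. Choose an orthonormal basis $w_1,\dots,w_P$ of it in which the unit vector $(e_N,0)$ has all its coordinates equal to $\theta$. Replace the pair $f_N^\pm\le0$ by the constraints $w_i^\top x\le0$, $1\le i\le P$.

While $u_N=0$, each new form has the value $\sigma_N(y)$. So the strictly feasible point, the stages $0,\dots,N-1$ and the bound on $\gamma(x^0)$ are unaffected.

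In stage $N$ we make one step on each of $w_1,\dots,w_P$. Each of these forms has the value $\theta$ until it is used, and $(1-\lambda)\theta\le0$ afterwards. After $i$ steps we have $y=(1-\lambda i/P)e_N$, so $f_l^\pm\le\sigma_l(e_N)<\theta$ and $g_l\le0$ for $l<N$. Hence these steps satisfy (1) with $M=1$. After $P$ steps, $y=(1-\lambda)e_N$ and all the constraints hold. ■

Part (ii) shows that the smallness assumption on $\gamma(x^0)$ in Theorem 6 must be exponential in $n$. Part (i) shows that, even for arbitrarily small $\gamma(x^0)$, the factor $C^{2n}$ in the exponents of Theorems 6 and 8 cannot be replaced by a number smaller than $(16/9)^N$ when $n=3N+2$.

## 6 Conclusions

For parameters in a compact subinterval of $(0,2)$, the error bound along the run that is used in [6] is necessary as well as sufficient for geometric convergence. When its best constant $\gamma_*$ is below $C^{-n}$, the number of iterations per digit of accuracy is asymptotically of order $\gamma_*^{-2}$, up to factors depending only on $n$, $M$ and the interval.

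Consequently, on any sufficiently ill-conditioned system with a full-dimensional solution set, random parameters in $[1.2-\epsilon,1.2+\epsilon]\subset(0,2)$ improve the asymptotic iteration count from the worst starting point by at most a factor independent of the system. RASRA on $[\nu,2]$ obeys the same type of lower bound, with high probability, for a time exponential in $1/\eta$.

The constant $C$ in (7) is very large and has not been optimized, so these results make no numerical prediction for the test problems of [6]. Theorem 12 shows that the growth in $n$ is exponential, but does not determine the best base. It also concerns individual runs. We do not know whether the worst-start iteration counts compared after Corollary 9 can really differ by a factor exponential in $n$.

## References

[1] Agmon, S. (1954). The relaxation method for linear inequalities. *Can. J. Math.* 6, 382-392.

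[2] Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18, 3-15.

[3] Balla, I., Dräxler, F., Keevash, P. & Sudakov, B. (2018). Equiangular lines and spherical codes in Euclidean space. *Invent. Math.* 211, 179-212.

[4] Bungert, L. & Burger, M. (2020). Asymptotic profiles of nonlinear homogeneous evolution equations of gradient flow type. *J. Evol. Equ.* 20, 1061-1092.

[5] Combettes, P.L. & Madariaga, J.I. (2025). A geometric framework for stochastic iterations. arXiv:2504.02761.

[6] Ferrer, A., Goberna, M.A., González-Gutiérrez, E. & Todorov, M.I. (2017). A comparative note on the relaxation algorithms for the linear semi-infinite feasibility problem. *Ann. Oper. Res.* 258, 587-612. Statement numbers refer to the version of November 25, 2015.

[7] Goffin, J.-L. (1980). The relaxation method for solving systems of linear inequalities. *Math. Oper. Res.* 5, 388-414.

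[8] Goffin, J.-L. (1982). On the non-polynomiality of the relaxation method for systems of linear inequalities. *Math. Programming* 22, 93-103.

[9] González-Gutiérrez, E., Rebollar, L.A. & Todorov, M.I. (2011). Rate of convergence of a class of numerical methods solving linear inequality systems. *Optimization* 60, 947-957.

[10] Hu, H. (1994). A projection method for solving infinite systems of linear inequalities. In: D.-Z. Du & J. Sun (Eds.), *Advances in optimization and approximation* (pp. 186-194). Dordrecht: Kluwer.

[11] Jeroslow, R.G. (1979). Some relaxation methods for linear inequalities. *Cahiers du CERO* 21, 43-53.

[12] Luke, D.R., Teboulle, M. & Thao, N.H. (2020). Necessary conditions for linear convergence of iterated expansive, set-valued mappings. *Math. Programming* 180, 1-31.

[13] Motzkin, T.S. & Schoenberg, I.J. (1954). The relaxation method for linear inequalities. *Can. J. Math.* 6, 393-404.

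[14] Rankin, R.A. (1955). The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.* 2, 139-144.

[15] Shamir, O. & Zhang, T. (2013). Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *Proc. 30th Int. Conf. on Machine Learning*, 71-79.

[16] Telgen, J. (1982). On relaxation methods for systems of linear inequalities. *European J. Oper. Res.* 9, 184-189.
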